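\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\tick}{\mathit{tick}}
\newcommand{\rnd}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Out}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}

\title{A Fully Polynomial Approximation Scheme for\\
Supervision and Localization of Timed Discrete-Event Systems\\
with a Fixed Number of Timers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Brandin--Wonham framework, the cost of synthesizing a supervisor and the
size of its local controllers grow with the numerical values of the time bounds.
We prove that a relative timing tolerance reduces this dependence to a
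polylogarithmic one. Consider a fully observed system with at most $k$ timers
running at once and with finite time bounds at most $T$. For every
$\varepsilon\in(0,1/2]$ we construct local controllers and local preemptors that
are jointly safe and nonblocking. They admit every state from which such control
remains possible when the timers may be misread, at each step, by a factor of up
to $e^{\varepsilon}$. Each of them keeps $k$ counters and consults a table indexed
by the leading binary digits of these counters. For fixed $k$, the table is
computed in time polynomial in $\log T$, $1/\varepsilon$, and the size of the
untimed model of plant and specification. Without tolerance, the existence of a
supervisor is EXPTIME-complete already for $k=3$. Rounding errors in the counters
can accumulate without useful bound along a run. The proof shows, by averaging
over the tolerance, that feedback absorbs all but polynomially many of them.
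\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Supervisor localization}, due to Cai and Wonham \cite{CW}, turns a
monolithic supervisor of a discrete-event system into control strategies for the
individual agents. Zhang, Cai, Gan, Wang and Wonham \cite{ZCGWW} carried the method
over to the timed discrete-event systems (TDES) of Brandin and Wonham \cite{BW}.
They obtain a \emph{local controller} for each prohibitible event and a
\emph{local preemptor} for each forcible event. The purpose is to have local logic
that is small and easy to implement. As they point out, smallness cannot always
be achieved, and their evidence for it is empirical.

For TDES there is an obstacle to smallness that has no untimed counterpart. A
model with $n$ activities, $k$ concurrent timers and time bounds up to $T$ has
on the order of $nT^k$ states, and localization starts from a supervisor built on
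these states. The tick must be short enough for the fastest operation. A plant
that combines fast and slow operations therefore has a large $T$, even if it
consists of two machines. Since $T$ is written with about $\log T$ digits, the
state set is exponentially larger than the model.

Several approaches to this problem are known. Gohari and Wonham \cite{GW} reduce
the supervisor by measuring time with a slower clock. Miremadi et al.\ \cite{MFAL}
use decision diagrams, and Rashidinejad et al.\ \cite{RRF} synthesize directly on
timed automata. No exact method can run in polynomial time, because a few timers
suffice to encode the EXPTIME-complete countdown games of Jurdzi\'nski,
Laroussinie and Sproston \cite{JLS}. Imprecise clocks have been studied since
Puri \cite{Puri}, and for games in \cite{CHP}, as a requirement that the
controller must meet. The approximation algorithms for weighted timed games
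\cite{BMR,VO} concern a different quantity, the optimal cost. The result closest
in form to ours is Liu's robust completeness theorem \cite{Liu}, which places a
finite abstraction between a control system and a perturbation of it. There the
state is perturbed at every step by an amount that covers the discretization
error. No such allowance is available here, since a slow timer may outlive
exponentially many fast events.

The principal contribution of this paper is a fully polynomial approximation
scheme for timed supervision with a fixed number $k$ of concurrent timers, under
full observation. Let $W_\varepsilon$ be the set of states from which safe and
nonblocking control is possible when the timers may be misread by a factor of up
to $e^\varepsilon$. Thus $W_0$ describes the usual optimal supervisor. We compute
a safe, controllable and nonblocking set $Z$ with
\[
W_\varepsilon\subseteq Z\subseteq W_0
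\]
in time polynomial in the size of the untimed model, $\log T$ and
$1/\varepsilon$ (Theorem~\ref{thm:main}). The set $Z$ yields local controllers and
preemptors with descriptions of polynomial size, and the timed transition graph
is never built. The time bounds may be spread over any number of orders of
magnitude, and no separation of time scales is assumed. To our knowledge this is
the first such scheme for timed supervisory control or for timed games. It does
not address the growth of the untimed model with the number of agents.

The algorithm stores the differences between consecutive timers as
floating-point numbers and lets an adversary choose the discarded digits. This
adversary can make a slow timer run exponentially too fast. The main step is to
prove that it still cannot defeat a supervisor that has some tolerance to spare.
Several ingredients are borrowed. Ordering the timers by age is a form of the
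latest appearance record \cite{GH}. Our game condition for nonblocking adapts a
gadget of Chatterjee, Jurdzi\'nski and Henzinger \cite{CJH}, and penalizing an
opponent who stops time follows de Alfaro et al.\ \cite{AFHMS}. The averaging
step is the one-dimensional coarea inequality. Its use to obtain few breakpoints
is similar in spirit to the analysis of random knapsack instances in \cite{BV}.

Section~\ref{sec:prelim} reviews TDES, and Section~\ref{sec:problem} formulates
localization with tolerance. Section~\ref{sec:procedure} gives the procedure and
the main result. Section~\ref{sec:case} treats a small manufacturing cell, and
Section~\ref{sec:concl} concludes. The Appendix contains the complexity proofs.

\section{Preliminaries on Timed Discrete-Event Systems}\label{sec:prelim}

A TDES $\mathbf G$ \cite{BW} is given by a finite deterministic automaton
\[
\mathbf G_{act}=(A,\Sigma_{act},\delta_{act},a_0,A_m),
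\]
whose states are called \emph{activities}, and by time bounds
$l_\sigma\in\mathbb N$ and $u_\sigma\in\mathbb N\cup\{\infty\}$, with
$l_\sigma\le u_\sigma$, for each $\sigma\in\Sigma_{act}$. Put
$\Sigma=\Sigma_{act}\cup\{\tick\}$. There are a set $\Sigma_{hib}$ of
\emph{prohibitible} events, all with $u_\sigma=\infty$, and a set
$\Sigma_{for}\subseteq\Sigma_{act}$ of \emph{forcible} events. The events in
$\Sigma_u=\Sigma_{act}\setminus\Sigma_{hib}$ are \emph{uncontrollable}.

An event is \emph{active} at activity $a$ if $\delta_{act}(a,\sigma)$ is defined.
Its \emph{age} is the number of ticks since it last became active or last
occurred, whichever is later. Ages determine the countdown timers of \cite{BW}.
An active event $\sigma$ is \emph{eligible} if its age is at least $l_\sigma$,
and $\tick$ is eligible if every active $\sigma$ has age less than $u_\sigma$. An
event is \emph{timed} unless its bounds are $(0,0)$ or $(0,\infty)$; in those two
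cases its age is irrelevant. As usual, $\mathbf G$ is assumed to be
\emph{activity-loop-free}: every cycle of $\mathbf G_{act}$ contains an event with
a positive lower bound.

The specification is a set of \emph{forbidden} activities. A logical safety
specification takes this form after composition with an automaton that has a dump
state. A deadline is expressed by an uncontrollable timeout event, which is
active while the task is pending and leads to a forbidden activity. We regard
these additions as part of $\mathbf G_{act}$. A state is \emph{marked} if its
activity is in $A_m$.

Let $n=|A|$ and $m=|\Sigma|$. Let $k\ge1$ bound the number of timed events active
at any one activity, and let $T\ge1$ bound all finite time bounds. Put
\[
L=\lceil\log_2T\rceil+1,\qquad U=2^L,\qquad I=\{0,1,\dots,U\},\qquad
x\oplus y=\min(x+y,U).
\]

We represent states by differences of ages. There are $k$ \emph{slots}, with ages
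$x_1\ge\dots\ge x_k$, and each active timed event occupies its own slot. A
\emph{location} $q$ consists of an activity and this assignment of slots, so there
are at most $n\,k!$ locations. The \emph{gaps} are $g_i=\min(x_i-x_{i+1},U)$,
where $x_{k+1}=0$. A \emph{state} is a pair $p=(q,g)$ with $g\in I^k$. The age of
slot $i$, truncated at $U$, is $g_i\oplus\dots\oplus g_k$. The initial state $p_0$
has all gaps zero.

The successor $p\cdot\sigma=(q',g')$ is defined for $\tick$ and for every active
event. A $\tick$ replaces $g_k$ by $g_k\oplus1$. When $\sigma\in\Sigma_{act}$
occurs, a slot \emph{survives} if it holds an event other than $\sigma$ that
remains active. Let $\pi(i)$ be the number of surviving slots among $1,\dots,i$.
A surviving slot $i$ is renumbered $\pi(i)$, and the newly started timed events
take the remaining slots in a fixed order. Then
\begin{equation}\label{eq:update}
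g'_h=\bigoplus_{i:\ \pi(i)=h}g_i\qquad(1\le h\le k),
\end{equation}
where an empty sum is $0$. This preserves the truncated ages of the surviving
slots and gives age $0$ to the others. For $\tick$ we let $\pi$ be the identity.

The \emph{level} of a transition is the largest $j\in\{0,\dots,k\}$ with
$\pi(j)=j$. It depends only on $q$ and $\sigma$. For $i>j$ we have
$j\le\pi(i)<i$. Hence a transition of level $j$ acts as follows.
\begin{itemize}
\item[(S1)] The gaps $g_h$ with $h<j$ are unchanged.
\item[(S2)] If $j\ge1$, then $g'_j=g_j\oplus\Delta$. The \emph{increment}
$\Delta$ is $1$ for $\tick$, and is otherwise a sum of gaps of index greater
than $j$.
\item[(S3)] For $h>j$, the gap $g'_h$ is a sum of gaps of index greater than $h$.
\end{itemize}

\section{Formulation of Localization Problem with Tolerance}\label{sec:problem}

We measure relative error by $d(x,y)=|\ln(x/y)|$ for $x,y>0$. We set $d(0,0)=0$,
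and $d(0,y)=d(y,0)=\infty$ for $y>0$. This distance satisfies the triangle
inequality, and
\begin{equation}\label{eq:sum}
d(x\oplus x',\,y\oplus y')\le\max\{d(x,y),\,d(x',y')\}.
\end{equation}

Let $0\le\eta\le1/2$. An \emph{$\eta$-reading} of a state $p$ assigns to each
active timed event a number in $I$ within distance $\eta$ of its truncated age.
Applying the eligibility rules to these numbers gives a set $E\subseteq\Sigma$.
Let $\El_\eta(p)$ be the family of all sets obtained in this way. In the
\emph{plant with tolerance $\eta$}, the eligible set at each step is an arbitrary
member of $\El_\eta(p)$. Informally, every time bound, including every deadline,
may fluctuate by a factor of up to $e^\eta$. Truncation at $U$ is harmless, since
$e^{-\eta}U>T$. By \eqref{eq:sum},
\begin{equation}\label{eq:read}
\max_h d(z_h,g_h)\le\varepsilon\quad\Longrightarrow\quad
\El_\eta(q,z)\subseteq\El_{\eta+\varepsilon}(q,g).
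\end{equation}

A \emph{control pattern} for $E$ is a set $\Gamma\subseteq E$ such that
\[
E\cap\Sigma_u\subseteq\Gamma,\qquad\text{and}\qquad
\tick\in E\setminus\Gamma\ \Longrightarrow\ \Gamma\cap\Sigma_{for}\ne\emptyset .
\]
This is the controllability condition of \cite{BW}. A subset of $E$ that contains
a control pattern is again a control pattern. Control patterns are nonempty: if
$\tick\notin E$, then some event has reached its finite upper bound, and that
event is eligible and uncontrollable. For a set $Z$ of states, put
\[
\Gamma_Z(p,E)=\{\sigma\in E\mid p\cdot\sigma\in Z\}.
\]

\begin{defn}\label{def:valid}
A set $Z$ of states is \emph{$\eta$-valid} if the following hold.
\begin{itemize}
\item[(V1)] No state of $Z$ has a forbidden activity.
\item[(V2)] For all $p\in Z$ and $E\in\El_\eta(p)$, the set $\Gamma_Z(p,E)$ is a
control pattern for $E$.
\item[(V3)] There is a function $\rank:Z\to\mathbb N$ such that, for every
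unmarked $p\in Z$ and every $E\in\El_\eta(p)$, some $\sigma\in\Gamma_Z(p,E)$
satisfies $\rank(p\cdot\sigma)<\rank(p)$.
\end{itemize}
\end{defn}

These conditions express safety, controllability and nonblocking. In particular,
(V3) says that a marked state can be reached by permitted events, whatever the
readings turn out to be. A union of $\eta$-valid sets is $\eta$-valid, as one sees
by taking the minimum of the ranks. So there is a largest $\eta$-valid set
$W_\eta$, and it shrinks as $\eta$ grows.

For $\eta=0$ we recover the standard theory. The strings of $L(\mathbf G)$ that
stay in $W_0$ form a safe, controllable and nonblocking behavior. Conversely, the
states visited by any such behavior form a $0$-valid set, with the distance to a
marked state as rank. Hence these strings are exactly $L(\mathbf{SUP})$, where
$\mathbf{SUP}$ is the monolithic optimal supervisor that is localized in
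\cite{ZCGWW}.

Next we say what it means for the control logic to be small. For $b\ge2$ and
$x\in I$, let $\rnd{x}{b}$ be obtained by keeping the $b$ leading binary digits of
$x$, counted from its first $1$, and setting the others to $0$. Vectors are
rounded componentwise. Let $F_b$ be the set of rounded values. Rounding is
monotone, and
\begin{equation}\label{eq:round}
|F_b|\le L2^b,\qquad
\rnd{x}{b}\le x\le(1+2^{1-b})\rnd{x}{b},\qquad
\rnd{\rnd{x}{b}}{b'}=\rnd{x}{b'}\quad(b'\le b).
\end{equation}
In particular $d(x,\rnd{x}{b})\le2^{1-b}$. We call $Z$ a \emph{$b$-bit set} if
membership of $(q,g)$ depends only on $(q,\rnd{g}{b})$. Such a set is described by
a table with at most $n\,k!\,(L2^b)^k$ entries.

The \emph{Localization Problem with Tolerance} is as follows. Given $\mathbf G$,
$\eta\ge0$ and $\varepsilon>0$ with $\eta+\varepsilon\le1/2$, find a small $b$ and
an $\eta$-valid $b$-bit set $Z\supseteq W_{\eta+\varepsilon}$. Then construct local
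preemptors and controllers that jointly permit exactly $\Gamma_Z(p,E)$ at every
$p\in Z$. The case $\eta=0$ concerns the nominal plant. A positive $\eta$ requires
the solution itself to be robust.

\section{Procedure of Supervisor Synthesis and Localization}\label{sec:procedure}

We obtain $Z$ as the winning region of a game on rounded states, and then divide
its control action among the forcible and prohibitible events. The tolerance
$\eta$ is fixed throughout this section.

\subsection{Synthesis on Rounded States}\label{sec:game}

All our games are played by Supervisor and Environment, and use the same kind of
move. A \emph{move at} $(q,z)$, where $z\in I^k$, is an immediate loss for
Supervisor if the activity of $q$ is forbidden. Otherwise it has three stages:
\begin{enumerate}
\item Environment chooses $E\in\El_\eta(q,z)$.
\item Supervisor chooses a control pattern $\Gamma$ for $E$ and a \emph{proposal}
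$\sigma_0\in\Gamma$.
\item Environment chooses $\sigma\in\Gamma$.
\end{enumerate}
The move is \emph{accepting} if the activity of $q$ is marked or
$\sigma\ne\sigma_0$. We write $(q',z')=(q,z)\cdot\sigma$. The level and the
increment of the move are those of this transition.

\begin{defn}\label{def:rounded}
The \emph{rounded game} $\mathbf R_b$ has positions $(q,c)$ with $c\in F_b^k$. At
$(q,c)$, Environment chooses $z\in I^k$ with $\rnd{z}{b}=c$, and a move at $(q,z)$
is played. The next position is $(q',\rnd{z'}{b})$.

Let $j$ be the least level that occurs infinitely often in an infinite play. The
play \emph{stalls} if $j\ge1$ and $c_j<U$ from some point on. Supervisor wins an
infinite play if it stalls or has infinitely many accepting moves.

Let $Z_b$ be the set of states $(q,g)$ such that Supervisor wins $\mathbf R_b$
from $(q,\rnd{g}{b})$.
\end{defn}

By (S1) and (S2), a move of level $j$ leaves $c_1,\dots,c_{j-1}$ unchanged and
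does not decrease $c_j$. The stalling clause prevents Environment from winning by
rounding away every increment of a slow timer.

The game $\mathbf R_b$ is a parity game. Give priority $0$ to accepting moves.
Give any other move of level $j$ priority $2j+2$ if $j\ge1$ and $c_j<U$, and
priority $2j+1$ otherwise. If $j\ge1$ is the least recurring level, then $c_j$ is
eventually constant. Hence Supervisor wins exactly when the least recurring
priority is even. In a finite parity game a player has one positional strategy
that wins from the whole of that player's winning region \cite{EJ}.

\begin{lem}\label{lem:valid}
For every $b\ge2$, the set $Z_b$ is $\eta$-valid.
\end{lem}

\begin{proof}
Fix a positional winning strategy. Let $p=(q,g)\in Z_b$ and $E\in\El_\eta(p)$. At
position $(q,\rnd{g}{b})$, Environment may choose $z=g$ and then $E$. So the
activity of $q$ is not forbidden, which is (V1). Let $(\Gamma,\sigma_0)$ be the
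reply of the strategy. Every event of $\Gamma$ leads to a winning position, so
$\Gamma\subseteq\Gamma_{Z_b}(p,E)$. This gives (V2).

For (V3), draw an edge from each unmarked $p\in Z_b$ to $p\cdot\sigma_0$, for each
$E\in\El_\eta(p)$ and the corresponding proposal $\sigma_0$. If this graph is
acyclic, the length of the longest path from $p$ is a rank. Suppose that it has a
cycle. Repeating the cycle gives an infinite path of states. Its rounding is a
play that follows the strategy and has no accepting move, so this play must
stall. We show that it does not.

The path contains infinitely many ticks. Otherwise, by activity-loop-freeness,
some event with a positive lower bound would occur twice with no tick in between.
At the second occurrence its age would be $0$, and so would its reading, which is
impossible.

Let $j\ge1$ be the least level on the cycle. Then $g_j$ never decreases. If $j=k$,
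every tick gives it a positive increment. Let $j<k$. After a tick we have $g_k>0$.
By \eqref{eq:update}, a positive gap of index $i>j$ is passed on to index
$\pi(i)\in[j,i]$, and $\pi(i)<i$ at each transition of level $j$. So within $k$
such transitions it becomes part of an increment of $g_j$. In both cases $g_j$
receives infinitely many positive increments. It therefore reaches $U$ and stays
there, and the play does not stall.
\end{proof}

\subsection{Localization of Preemptive and Disabling Action}\label{sec:local}

Each local preemptor or controller observes the events of $\Sigma$. It keeps the
current state $p$, that is, a location and $k$ counters with values in $I$. It
tests membership in $Z_b$ by looking up the leading digits in the table.
\begin{itemize}
\item For $\alpha\in\Sigma_{for}$, the local preemptor $\mathbf{LOC}^P_\alpha$
forces an active $\alpha$ if $p\cdot\tick\notin Z_b$ and $p\cdot\alpha\in Z_b$.
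This preempts $\tick$ provided that $\alpha$ is eligible.
\item For $\beta\in\Sigma_{hib}$, the local controller $\mathbf{LOC}^C_\beta$
disables an active $\beta$ if $p\cdot\beta\notin Z_b$.
\end{itemize}
Neither rule needs to know the readings. An event is never both forced and
disabled.

\begin{lem}\label{lem:local}
At every $p\in Z_b$ and for every $E\in\El_\eta(p)$, the local preemptors and
controllers jointly permit exactly the events in $\Gamma_{Z_b}(p,E)$.
\end{lem}

\begin{proof}
For prohibitible events this is the definition. Uncontrollable events in $E$ are
always permitted, and they belong to $\Gamma_{Z_b}(p,E)$ by (V2). Let
$\tick\in E$. If $p\cdot\tick\in Z_b$, no preemptor acts. Otherwise (V2) gives a
forcible $\alpha\in\Gamma_{Z_b}(p,E)$, and $\mathbf{LOC}^P_\alpha$ preempts
$\tick$.
\end{proof}

For $\eta=0$, unfolding the counters gives local preemptors and controllers in the
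sense of \cite{ZCGWW}, with alphabet $\Sigma$. Our size bounds refer to the
description by counters and a table. An unfolded automaton needs $T$ states
merely to count $T$ ticks.

\subsection{Main Result}\label{sec:main}

Lemma~\ref{lem:valid} would hold even if $Z_b$ were empty. The main result says
that few digits suffice for $Z_b$ to contain every state with some tolerance to
spare.

\begin{thm}\label{thm:main}
Let $\mathbf G$ be an activity-loop-free, fully observed TDES with a set of
forbidden activities, and with parameters $n,m,k,L$ as in
Section~\ref{sec:prelim}. Let $\eta\ge0$ and $\varepsilon>0$ satisfy
$\eta+\varepsilon\le1/2$. Put
\[
D=\frac{32kL}{\varepsilon},\qquad
b=\big\lceil\log_2\big(n\,k!\,D^{k+1}\big)\big\rceil .
\]
\begin{itemize}
\item[(i)] The $b$-bit set $Z_b$ is $\eta$-valid, and its control action is
implemented by the local preemptors and controllers of Section~\ref{sec:local}.
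\item[(ii)] $W_{\eta+\varepsilon}\subseteq Z_b\subseteq W_\eta$.
\item[(iii)] The table of $Z_b$ has at most
$P=n^{k+1}(kL/\varepsilon)^{O(k^2)}$ entries. If $e^\eta$ is given as a rational
number, the table can be computed in time polynomial in $P$, $m$ and the length
of that number.
\end{itemize}
\end{thm}

For fixed $k$ the running time is thus polynomial in the length of the input,
with time bounds in binary, and in $1/\varepsilon$. If $p_0\in Z_b$, we obtain safe
and nonblocking localized control. If $p_0\notin Z_b$, we learn that no such control
exists with tolerance $\eta+\varepsilon$. For $\eta=0$, the controlled behavior is
contained in $L(\mathbf{SUP})$ and contains every string of $L(\mathbf G)$ that
stays in $W_\varepsilon$. The stated $b$ is a worst-case value. By
Lemma~\ref{lem:valid} one may try smaller values first without risking safety or
nonblocking.

The tolerance cannot be omitted. The following is a direct adaptation of the
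lower bound of \cite{JLS}.

\begin{prop}\label{prop:hard}
Deciding whether $p_0\in W_0$ is EXPTIME-complete for $k=3$ and time bounds in
binary.
\end{prop}

Distinct elements of $I$ are at distance more than $1/U$, so $W_\varepsilon=W_0$
for $\varepsilon\le1/U$. Since $\mathrm P\ne\mathrm{EXPTIME}$, the polynomial
dependence of the running time on $1/\varepsilon$ cannot be improved to a
polynomial dependence on $\log(1/\varepsilon)$.

Part (i) of Theorem~\ref{thm:main} and the second inclusion in (ii) follow from
Lemmas~\ref{lem:valid} and~\ref{lem:local}. Part (iii) and
Proposition~\ref{prop:hard} are proved in the Appendix. Here we prove that
$W_{\eta+\varepsilon}\subseteq Z_b$.

We pass through an auxiliary game, which the algorithm never constructs. In this
game a gap is rounded coarsely when it moves to a lower index, but increments are
accumulated exactly. Put
\[
\rho=\frac{\varepsilon}{2k},\qquad \theta=2^{1-b},
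\]
and let $b_0$ be the least integer with $2^{1-b_0}\le\rho/4$. Then
$2^{b_0}<16/\rho$ and $D=16L/\rho\ge64$. Hence $|F_{b_0}|\le D$ and $b_0\le b$.

\begin{defn}\label{def:coarse}
The \emph{coarse game} $\mathbf C$ has positions $(q,y)$ with $y\in I^k$. At
$(q,y)$, Environment chooses $z\in I^k$ with $d(z_h,y_h)\le\rho$ for all $h$, and a
move at $(q,z)$ is played. If the move has level $j$ and increment $\Delta$, the
next position is $(q',y')$, where
\[
y'_h=\begin{cases}
y_h & \text{if } h<j,\\
y_j\oplus\Delta & \text{if } h=j,\\
\rnd{z'_h}{b_0} & \text{if } h>j.
\end{cases}
\]
Supervisor wins an infinite play if it has infinitely many accepting moves.
\end{defn}

Errors in $\mathbf C$ stay small, because a unit of elapsed time can move to a
lower index at most $k$ times.

\begin{lem}\label{lem:coarse}
If $(q,g)\in W_{\eta+\varepsilon}$, then Supervisor wins $\mathbf C$ from
$(q,\rnd{g}{b_0})$.
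\end{lem}

\begin{proof}
Write $W=W_{\eta+\varepsilon}$. Supervisor keeps a state $p=(q,g)$ and replaces it
by $p\cdot\sigma$ after each move. We claim that at all times
\begin{equation}\label{eq:drift}
d(y_h,g_h)\le\big(2(k-h)+1\big)\rho\qquad(1\le h\le k).
\end{equation}
This holds initially. If it holds before a move, then
\begin{equation}\label{eq:drift2}
d(z_i,g_i)\le2(k-i+1)\rho\le\varepsilon\qquad(1\le i\le k).
\end{equation}
By \eqref{eq:sum}, a sum of entries of $z$ of index greater than $h$ is then within
$2(k-h)\rho$ of the corresponding sum for $g$. Let $j$ be the level of the move.
For $h<j$ nothing changes. For $h=j$, (S2) and \eqref{eq:sum} preserve
\eqref{eq:drift}. For $h>j$, (S3) gives $d(z'_h,g'_h)\le2(k-h)\rho$, and rounding
adds at most $\rho$. This proves the claim.

By \eqref{eq:read} and \eqref{eq:drift2}, every set $E$ chosen by Environment lies
in $\El_{\eta+\varepsilon}(p)$. Supervisor answers with $\Gamma_W(p,E)$. It
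proposes an event that lowers the rank if $p$ is unmarked, and any event of the
pattern otherwise. The state $p$ then stays in $W$, so no forbidden activity is
reached. Every move that is not accepting lowers the rank, so infinitely many
moves are accepting.
\end{proof}

It remains to transfer a winning strategy from $\mathbf C$ to $\mathbf R_b$, where
a gap is rounded at every increment. We do this for one gap at a time, starting
with the last.

For $0\le i\le k$, an \emph{$i$-phase} is a stretch of play that ends with its
first move of level at most $i$. It is infinite if there is no such move. The
\emph{outcome} of a finite phase is $(q,z,\sigma,f)$. Here $(q,z,\sigma)$ are the
data of its last move, and the \emph{flag} $f\in\{0,1\}$ records whether some move
of the phase was accepting.

Let $B=(B_1,\dots,B_i)$ be nonempty subsets of $I$, and let $\Out$ be a set of
outcomes. The \emph{phase game} $\mathbf C_i(B,\Out)$ has positions
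$(q,y_{i+1},\dots,y_k)$. It is played like $\mathbf C$ for one $i$-phase, except
that for $h\le i$ Environment chooses $z_h$ from $B_h$. Supervisor wins if the
phase ends with an outcome in $\Out$, or is infinite and has infinitely many
accepting moves.

\begin{lem}\label{lem:phase}
Let $0\le i\le k$, and let $(q,c)$ be a position of $\mathbf R_b$. Suppose that
\begin{itemize}
\item[(a)] for each $h\le i$, the set $B_h$ contains every $x\in I$ with
$\rnd{x}{b}=c_h$; and
\item[(b)] Supervisor wins $\mathbf C_i(B,\Out)$ from
$(q,\rnd{c_{i+1}}{b_0},\dots,\rnd{c_k}{b_0})$.
\end{itemize}
Then Supervisor can play an $i$-phase of $\mathbf R_b$ from $(q,c)$, with no move
at a forbidden activity, so that the phase either ends with an outcome in $\Out$
or is an infinite play won by Supervisor.
\end{lem}

\begin{proof}
We use downward induction on $i$. A $k$-phase is a single move. By (a), every $z$
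available to Environment in $\mathbf R_b$ is available in $\mathbf C_k(B,\Out)$. So
Supervisor copies its winning reply.

Let $1\le i\le k$. Assume the lemma for $i$, and let $(q,c)$,
$B=(B_1,\dots,B_{i-1})$ and $\Out$ satisfy its hypotheses for $i-1$. An
$(i-1)$-phase is a succession of $i$-phases. Each of them, except the last if
there is one, ends with a move of level exactly $i$.

At the start of each of these $i$-phases, we describe the situation in
$\mathbf C_{i-1}(B,\Out)$ by a pair $(s,v)$, where
\[
s=(q,y_{i+1},\dots,y_k,f),\qquad v=y_i ,
\]
and $f$ records whether an accepting move has occurred so far in the
$(i-1)$-phase. At these moments $y_{i+1},\dots,y_k$ lie in $F_{b_0}$. So $s$ ranges
over a set $S$ with
\[
|S|\le2n\,k!\,D^{k-1}.
\]

\medskip\noindent
\textbf{(Step 1) A tolerance for which the winning set has few breakpoints.}
For $t\in[0,\rho]$, let $\mathbf C^t$ be the game $\mathbf C_{i-1}(B,\Out)$ with the
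constraint on $z_i$ tightened to $d(z_i,y_i)\le t$. Let $X^t\subseteq S\times I$ be
the set of pairs from which Supervisor wins $\mathbf C^t$. The sets $X^t$ shrink as
$t$ grows. By (b), the initial pair lies in $X^\rho$, and hence in every $X^t$.

We claim that
\begin{equation}\label{eq:lip}
(s,v)\in X^t\ \text{ and }\ d(v,w)\le\kappa\le t\quad\Longrightarrow\quad
(s,w)\in X^{t-\kappa}.
\end{equation}
Indeed, let the players make the same choices from $(s,v)$ and from $(s,w)$. The
increments are computed from these choices, so they agree. By \eqref{eq:sum}, the
two values of $y_i$ stay within distance $\kappa$, and all other components
coincide. Hence every play of $\mathbf C^{t-\kappa}$ from $(s,w)$ is also a play of
$\mathbf C^t$ from $(s,v)$. The winner is the same, since an outcome records $z$
and not $y$. This proves \eqref{eq:lip}.

Fix $s\in S$ and $1\le v<U$. The sets $\{t\mid(s,v)\in X^t\}$ and
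$\{t\mid(s,v+1)\in X^t\}$ are initial segments of $[0,\rho]$. By \eqref{eq:lip} they
differ by an interval of length at most $\ln((v+1)/v)$. Call $v$ a \emph{$t$-cut} if,
for some $s$, exactly one of $(s,v)$ and $(s,v+1)$ lies in $X^t$. Summing over $s$
and $v$ gives
\[
\int_{\rho/2}^{\rho}\#\{t\text{-cuts}\}\,dt\ \le\
|S|\sum_{v=1}^{U-1}\ln\frac{v+1}{v}\ \le\ |S|\,L .
\]
We may therefore fix $t\in[\rho/2,\rho]$ for which the number of cuts is at most
\[
2|S|L/\rho=|S|D/8\le n\,k!\,D^k/4 .
\]

Divide $I$ into intervals by cutting after $0$ and after every $t$-cut. Call these
intervals \emph{blocks}, and let $N$ be their number. For each $s$, membership of
$(s,v)$ in $X^t$ depends only on the block of $v$. We have $N\le n\,k!\,D^k/4+2$, so
$2N+1\le n\,k!\,D^k$. By the choice of $b$,
\begin{equation}\label{eq:budget}
(2N+1)\,\theta\le2/D\le\rho/4 .
\end{equation}

\medskip\noindent
\textbf{(Step 2) Tracking the rounded gap.}
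Consider any $(i-1)$-phase of $\mathbf R_b$ from $(q,c)$, and write $\gamma$ for
the current value of $c_i$. Before the last move, $\gamma$ changes only at moves of
level $i$. Such a move, with increment $\Delta$, replaces $\gamma$ by
\[
\gamma'=\rnd{z_i\oplus\Delta}{b},\qquad\text{where }\rnd{z_i}{b}=\gamma .
\]
Thus $\gamma'\ge\gamma$, with equality if $\Delta=0$.

Supervisor maintains a number $v\in I$ as follows. Initially $v$ is the point
nearest to $\gamma$ in the block of $\rnd{\gamma}{b_0}$, so $d(v,\gamma)\le\rho/4$.
After a move of level $i$, it is replaced by
\begin{equation}\label{eq:track}
v'=\text{the point nearest to $\gamma'$ in the block of }v\oplus\Delta .
\end{equation}
So $v$ is always the point of its block nearest to $\gamma$. This point also
minimizes the distance $d$ to $\gamma$ within the block.

Put $w=z_i\oplus\Delta$. By \eqref{eq:sum} and \eqref{eq:round}, both $\gamma'$ and
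$\gamma\oplus\Delta$ lie in $[e^{-\theta}w,w]$. Hence
\begin{equation}\label{eq:step}
d(v',\gamma')\le d(v\oplus\Delta,\gamma')
\le d(v\oplus\Delta,\gamma\oplus\Delta)+\theta\le d(v,\gamma)+\theta .
\end{equation}

We now show that $d(v,\gamma)$ increases at most $2N$ times, however many moves are
played. Let $J$ be the block of $v$. The block never moves down, so
$v\oplus\Delta\notin J$ happens fewer than $N$ times. If $v\oplus\Delta\in J$, there
are three cases.
\begin{itemize}
\item $\gamma'\le\max J$. Either $\gamma'\in J$ and $d(v',\gamma')=0$, or
$\gamma\le\gamma'<\min J$ and $v'=v=\min J$. The distance does not increase.
\item $\gamma>\max J$. Then $v=\max J<U$, and $v\oplus\Delta\in J$ forces
$\Delta=0$. Nothing changes.
\item $\gamma\le\max J<\gamma'$. Since $\gamma$ never decreases, this happens at
most once for each block.
\end{itemize}
By \eqref{eq:step}, $d(v,\gamma)\le\rho/4+2N\theta$ at all times. With
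\eqref{eq:budget} this gives
\begin{equation}\label{eq:cell}
\rnd{x}{b}=\gamma\quad\Longrightarrow\quad
d(x,v)\le\rho/4+(2N+1)\theta\le\rho/2\le t .
\end{equation}

\medskip\noindent
\textbf{(Step 3) The strategy.}
At the start of each $i$-phase of $\mathbf R_b$, let $s$ consist of the current
location, the values $\rnd{c_h}{b_0}$ for $h>i$, and the flag accumulated so far.
Let $v$ be as in Step~2. Supervisor maintains a winning strategy $\tau$ for
$\mathbf C^t$ and a \emph{shadow play}. This is a finite play of $\mathbf C^t$ that
starts at a pair from which $\tau$ wins, follows $\tau$, and ends at $(s,v)$.
Initially $(s,v)\in X^t$, because $v$ lies in the block of $\rnd{c_i}{b_0}$. So the
empty play will do.

Let $\Out'$ be the set of outcomes of the finite $i$-phases that can extend the
shadow play in accordance with $\tau$. Put
\[
B_i=\{x\in I\mid d(x,v)\le t\},\qquad B'=(B_1,\dots,B_i).
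\]
The value of $y_i$ is constant until an $i$-phase ends. Hence the continuation of
$\tau$ wins $\mathbf C_i(B',\Out')$ from the position given by $s$. This is
hypothesis (b) for $i$. Hypothesis (a) holds for $h<i$ because $c_h$ has not
changed, and for $h=i$ by \eqref{eq:cell}. Supervisor plays the next $i$-phase of
$\mathbf R_b$ by the induction hypothesis.

If this phase is infinite, Supervisor wins, since the winning condition for
infinite plays does not depend on a finite prefix. Otherwise its outcome is in
$\Out'$. Supervisor then extends the shadow play, in accordance with $\tau$, by an
$i$-phase with the same outcome. There are two cases.
\begin{itemize}
\item The last move has level less than $i$. Then the $(i-1)$-phase ends in both
games, with the same last move and the same accumulated flag. Since $\tau$ is
winning, the outcome lies in $\Out$.
\item The last move has level $i$. Its data $(q,z,\sigma)$ are the same in both
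games, and so are $q'$, $z'$ and $\Delta$. By the last identity in
\eqref{eq:round}, the shadow play arrives at $(s',v\oplus\Delta)$, where $s'$ is
the new value of $s$ in $\mathbf R_b$. This pair is in $X^t$. By \eqref{eq:track},
$(s',v')$ is in $X^t$ as well. If $v'=v\oplus\Delta$, Supervisor keeps $\tau$ and the
shadow play. Otherwise it \emph{restarts}, taking a strategy that wins from
$(s',v')$ and the empty shadow play.
\end{itemize}

It remains to consider a play made of infinitely many finite $i$-phases. Its least
recurring level is $i$. If $\gamma$ never reaches $U$, the play stalls and
Supervisor wins. Otherwise $\gamma=U$ from some point on, and $v$ is then the
largest point of its block. After that, a restart can occur only when the block
changes, so there are finitely many restarts. The last shadow play is infinite
and follows a winning strategy. Hence infinitely many of its $i$-phases have flag
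$1$. The corresponding phases of $\mathbf R_b$ have the same flags, so Supervisor
wins.
\end{proof}

\begin{proof}[Proof of $W_{\eta+\varepsilon}\subseteq Z_b$]
Let $(q,g)\in W_{\eta+\varepsilon}$ and $c=\rnd{g}{b}$. By Lemma~\ref{lem:coarse} and
\eqref{eq:round}, Supervisor has a strategy $\tau$ that wins $\mathbf C$ from
$(q,\rnd{c}{b_0})$. It plays $\mathbf R_b$ from $(q,c)$ one $0$-phase at a time, and
keeps a shadow play of $\mathbf C$ that follows $\tau$.

For each phase it applies Lemma~\ref{lem:phase} with $i=0$, taking as $\Out$ the
outcomes that $\tau$ allows after the current shadow play. If the phase is
infinite, Supervisor wins. Otherwise it extends the shadow play by a phase with
the same outcome. After a move of level $0$, the two positions again have the same
location and satisfy $y=\rnd{c}{b_0}$, so the argument repeats. If all phases are
finite, infinitely many of them have flag $1$, because $\tau$ is winning. Thus
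Supervisor wins $\mathbf R_b$ from $(q,c)$, and $(q,g)\in Z_b$.
\end{proof}

\section{Case Study: Oven and Indexing Table}\label{sec:case}

Consider a cell with one slow and one fast machine. An oven starts at time $0$ and
finishes with an uncontrollable event $\beta$, whose bounds are $(T,T)$. We take
$T=2^h$ with $h\ge5$. An indexing table is initially at \emph{rest}. A prohibitible
event $\alpha$, with bounds $(0,\infty)$, starts the table in the position
\emph{in}. It then alternates between \emph{in} and \emph{out} by two
uncontrollable events, each with bounds $(2,2)$. The oven must not finish while
the table is out. So $\beta$ leads from \emph{out} to a forbidden activity, and
otherwise to a marked terminal activity. Let $8/T\le\eta\le1/3$. At this tolerance
the ages $0$, $1$ and $2$ are read exactly.

Suppose first that the table can be stopped. That is, a prohibitible and forcible
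event $\omega$ with bounds $(1,\infty)$ leads from \emph{in} to \emph{rest}. The
decision has to be taken when the table has been in for exactly one tick. Let $x$
be the age of the oven at that moment. After one more tick the table may leave,
and it is then out during the ages $x+1$ to $x+3$. The oven can finish from age
$e^{-\eta}T$ on. Hence the preemptor for $\omega$ defined by $W_\eta$ acts at this
moment exactly when
\[
x+3\ge e^{-\eta}T .
\]
The rule needs the fast timer to the exact tick. An additional tolerance
$\varepsilon$ leaves room of order $\varepsilon T$ for the threshold on the slow
timer. Floating-point gaps provide both resolutions at once.

Now remove $\omega$, so that $k=2$. If $\alpha$ occurs at oven age $x\le T$, the new
state has activity \emph{in} and gaps $(x,0)$. Events that are due in the same tick
can occur in either order. So this state is in $W_0$ exactly when
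\[
x=T\qquad\text{or}\qquad T-x\equiv1\pmod 4 .
\]
The optimal controller for $\alpha$ therefore enables it on $T/4$ separate
intervals. It distinguishes $T-1$ from $T-2$, so $W_0$ is not a $b$-bit set for any
$b<h$. With tolerance $\eta$, however, the oven may finish at any age from $T-4$ to
$T$. For $x\le T-2$ the table is out at one of these ages, so none of these states
is in $W_\eta$. Theorem~\ref{thm:main} is allowed to discard them, since their
safety rests on an exact arithmetic coincidence.

The example also shows why Lemma~\ref{lem:phase} cannot be proved by comparing
trajectories. In $\mathbf R_b$, Environment can choose $z_1$ as large as possible at
every movement of the table. Then $c_1$ advances in $F_b$ each time. The oven
appears to be due after at most $L2^b$ movements, whereas the plant needs about
$T/2$. Environment can also choose $z_1$ as small as possible, which freezes $c_1$
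once it is large. Thus the rounded game approximates the set of states from which
control is possible, although it does not approximate the runs of the plant.

\section{Conclusions}\label{sec:concl}

For fully observed TDES with a fixed number of concurrent timers, safe and
nonblocking local preemptors and controllers can be computed in time polynomial in
the untimed model, $\log T$ and $1/\varepsilon$. They give up only states from which
control is impossible under a relative timing error $\varepsilon$. The exact problem
is EXPTIME-complete with three timers. For fixed $k$, therefore, the exponential
cost of large time bounds comes from insisting on exact timing.

We have not optimized the exponent $O(k^2)$, and the worst-case bound improves on
explicit enumeration only for very large $T$. Other questions left open are
whether the scheme extends to partial observation, and how to combine it with the
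reduction of event sets in \cite{ZCGWW}.

\begin{thebibliography}{99}

\bibitem{AFHMS}
L.~de Alfaro, M.~Faella, T.A.~Henzinger, R.~Majumdar, and M.~Stoelinga.
The element of surprise in timed games. In \emph{Proc.\ CONCUR}, 2003.

\bibitem{BV}
R.~Beier and B.~V\"ocking. Random knapsack in expected polynomial time.
\emph{J.\ Computer and System Sciences}, 69(3), 2004.

\bibitem{BW}
B.A.~Brandin and W.M.~Wonham. Supervisory control of timed discrete-event systems.
\emph{IEEE Trans.\ Automatic Control}, 39(2), 1994.

\bibitem{BMR}
D.~Busatto-Gaston, B.~Monmege, and P.-A.~Reynier.
Symbolic approximation of weighted timed games. arXiv:1812.01062, 2018.

\bibitem{CW}
K.~Cai and W.M.~Wonham. Supervisor localization: a top-down approach to distributed
control of discrete-event systems.
\emph{IEEE Trans.\ Automatic Control}, 55(3), 2010.

\bibitem{CJKLS}
C.S.~Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
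Deciding parity games in quasipolynomial time. In \emph{Proc.\ STOC}, 2017.

\bibitem{CHP}
K.~Chatterjee, T.A.~Henzinger, and V.S.~Prabhu.
Timed parity games: complexity and robustness. arXiv:1011.0688, 2010.

\bibitem{CJH}
K.~Chatterjee, M.~Jurdzi\'nski, and T.A.~Henzinger.
Simple stochastic parity games. In \emph{Proc.\ CSL}, 2003.

\bibitem{EJ}
E.A.~Emerson and C.S.~Jutla. Tree automata, mu-calculus and determinacy.
In \emph{Proc.\ FOCS}, 1991.

\bibitem{GW}
P.~Gohari and W.M.~Wonham. Reduced supervisors for timed discrete-event systems.
\emph{IEEE Trans.\ Automatic Control}, 48(7), 2003.

\bibitem{GH}
Y.~Gurevich and L.~Harrington. Trees, automata, and games.
In \emph{Proc.\ STOC}, 1982.

\bibitem{JLS}
M.~Jurdzi\'nski, F.~Laroussinie, and J.~Sproston.
Model checking probabilistic timed automata with one or two clocks.
\emph{Logical Methods in Computer Science}, 4(3), 2008. arXiv:0809.0060.

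\bibitem{Liu}
J.~Liu. Robust abstractions for control synthesis: robustness equals realizability
for linear-time properties. arXiv:1803.01387, 2018.

\bibitem{MFAL}
S.~Miremadi, Z.~Fei, K.~\AA kesson, and B.~Lennartson.
Symbolic supervisory control of timed discrete event systems.
\emph{IEEE Trans.\ Control Systems Technology}, 23(2), 2015.

\bibitem{Puri}
A.~Puri. Dynamical properties of timed automata.
\emph{Discrete Event Dynamic Systems}, 10, 2000.

\bibitem{RRF}
A.~Rashidinejad, M.~Reniers, and M.~Fabian.
Supervisory control synthesis of timed automata using forcible events.
arXiv:2102.09338, 2021.

\bibitem{VO}
I.~Vialard and J.~Ouaknine.
Approximating the value of time-bounded weighted timed games.
arXiv:2610.21487, 2026.

\bibitem{ZCGWW}
R.~Zhang, K.~Cai, Y.~Gan, Z.~Wang, and W.M.~Wonham.
Supervision localization of timed discrete-event systems.
\emph{Automatica}, 49(9), 2013. arXiv:1305.1439.

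\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Since $2^b<2n\,k!\,D^{k+1}$, the number of positions of $\mathbf R_b$ is at most
\[
n\,k!\,(L2^b)^k=n^{k+1}(kL/\varepsilon)^{O(k^2)} .
\]
We show that the choices at a position $(q,c)$ can be listed efficiently.

The choice of $z$ matters only through the family $\El_\eta(q,z)$ and the rounded
successors of $(q,z)$. These are determined by $O(k^2)$ comparisons of sums
$z_i+\dots+z_h$ with integers, as follows.
\begin{itemize}
\item The possible readings of an active timed event form an interval of
integers. All that matters is how its two ends compare with $l_\sigma$ and
$u_\sigma$. This amounts to at most four comparisons of the age with thresholds
computed from $e^\eta$. The family $\El_\eta(q,z)$ has at most $3^k$ members.
\item Since $\pi$ is monotone, each nonempty sum in \eqref{eq:update} has the form
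$z_i\oplus\dots\oplus z_h$. Put $r=c_i+\dots+c_h$. By \eqref{eq:round}, the sum
$z_i+\dots+z_h$ lies in $[r,(1+2^{1-b})r]$. Elements of $F_b$ above $r$ are more
than $2^{-b}r$ apart, so at most two of them lie in this range. Two comparisons
therefore determine the rounded sum.
\item One further comparison determines $\rnd{z_k\oplus1}{b}$.
\end{itemize}
Each of the $2^{O(k^2)}$ combinations of answers, together with $\rnd{z}{b}=c$, is a
system of integer difference constraints in the sums $z_i+\dots+z_k$. Its
solvability is decided by the Bellman--Ford algorithm. So we may replace the
choice of $z$ by the choice of a solvable combination.

Next, a control pattern with proposal $\sigma_0$ contains a control pattern that
consists of $E\cap\Sigma_u$, the event $\sigma_0$, and at most one more event,
which is $\tick$ or forcible. Passing to it only removes options from Environment.
So Supervisor needs at most $m^2$ replies to each $E$.

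The result is a parity game with $O(k)$ priorities, whose size and construction
time are polynomial in the number of positions, $m$, $2^{k^2}$ and the length of
$e^\eta$. By \cite{CJKLS}, a parity game with $V$ vertices and at most $\log_2V$
priorities can be solved in time polynomial in $V$. Adding $2^{O(k)}$ dummy
vertices, if necessary, ensures this condition. The bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The problem is in EXPTIME, since the synthesis of \cite{BW} is polynomial in the
number of states. For hardness we reduce from countdown games. Such a game has a
finite set of nodes, transitions $(r,w,r')$ with positive integer durations $w$, an
initial node, and an initial counter value $K$. Numbers are written in binary. At
node $r$, Player~1 chooses a duration $w$ that occurs on a transition from $r$ and
does not exceed the counter. Player~2 chooses a transition $(r,w,r')$, and the
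counter decreases by $w$. Player~1 wins when the counter reaches $0$, and loses if
it is positive and no choice is available. Deciding the winner is
EXPTIME-complete \cite{JLS}.

The activities of our TDES are the nodes $r$, two activities $[r,w]$ and $[r,w]'$
for each duration $w$ at $r$, a marked activity \emph{goal}, and a forbidden
activity \emph{fail}. No event is active at the last two. The events are listed
below, where ``controlled'' means prohibitible and forcible, and the other events
are neither.
\begin{center}
\begin{tabular}{llll}
event & transitions & bounds & \\ \hline
$\mathit{pick}_{r,w}$ & $r\to[r,w]$ & $(0,\infty)$ & controlled\\
$\mathit{wait}_{r,w}$ & $[r,w]\to[r,w]'$ & $(w,w)$ & \\
$\mathit{go}_{r,w,r'}$ & $[r,w]'\to r'$, for each transition $(r,w,r')$ & $(0,0)$ & \\
$\mathit{idle}$ & $r\to\mathit{fail}$ & $(1,\infty)$ & \\
$\mathit{stop}$ & $r\to\mathit{goal}$; \ $[r,w],[r,w]'\to\mathit{fail}$
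  & $(K,\infty)$ & controlled\\
$\mathit{late}$ & $r,[r,w],[r,w]'\to\mathit{fail}$ & $(K+1,\infty)$ &
\end{tabular}
\end{center}
At most three timed events are active at once, and every cycle contains a
\emph{wait} event. The ages of \emph{stop} and \emph{late} equal the total elapsed
time.

Suppose that Player~1 wins. At each node the supervisor immediately forces the
\emph{pick} event prescribed by a winning strategy, and at a node reached at time
$K$ it forces \emph{stop}. It disables the controlled events otherwise. Every run
then reaches \emph{goal} safely, so $p_0\in W_0$.

Conversely, consider a state of $W_0$ at node $r$ with elapsed time $x<K$. The
$\tick$ must be preempted, since it would make \emph{idle} eligible. As \emph{stop}
is not eligible, some $\mathit{pick}_{r,w}$ leads into $W_0$. The next $w$ ticks
cannot be preempted, because the only active forcible event leads to
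\emph{fail}. Since \emph{late} must not become eligible, $x+w\le K$. The events
\emph{wait} and \emph{go} are uncontrollable. So for every transition $(r,w,r')$,
the state at node $r'$ with elapsed time $x+w$ is again in $W_0$. If $p_0\in W_0$,
these choices of $w$ form a winning strategy for Player~1.
\end{proof}

\end{document}
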